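# A Tight Lower Bound for Interchange Search in Convex Group Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustering by the *total within group distance* (TWGD) divides $n$ points into $p$ groups so that the sum of the distances inside the groups is small. Estivill-Castro restricted the groups to have disjoint convex hulls and proposed a hill-climber that moves one point at a time. Its quadratic time estimate rests on the observation that a few passes over the data usually suffice.

We show that in the plane, from a worst-case starting partition, the number of passes is $(n/p)^{\Theta(p)}$ whenever $p\ge 9$ and $n/p$ exceeds a constant. The lower bound uses unweighted points in general position. Exactly one improving move exists at each step, so the bound holds for every order of the data and every rule for choosing improving moves, with or without the convexity restriction. On the line, every partition into intervals is at most $2np$ improving moves from a local optimum of the restricted search.

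KEYWORDS: clustering, local search, lower bounds, computational geometry, disjoint convex hulls.

## 1 Introduction

Most clustering criteria are hard to optimise, and large spatial data sets are usually clustered by hill-climbing. The running time of a hill-climber depends on the cost of a step and on the number of steps. Geometric data structures can reduce the first. Here we ask how far the second can be reduced for the following criterion, also known as min-sum clustering.

**Definition 1.1** *Let $P=X_1|\dots|X_p$ be a partition of a set $X$ of $n$ points of Euclidean space. Its Total Within Group Distance is*

$$\mathrm{TWGD}(P)=\sum_{k=1}^{p}\ \sum_{\{s,s'\}\subseteq X_k} d(s,s').$$

*The partition is* CH-DISJOINT *if its groups have pairwise disjoint convex hulls. An* interchange *moves one point to another group. Its* gain *is the resulting decrease in* TWGD, *and it is* improving *if the gain is positive.*

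Estivill-Castro [2] studied the minimisation of TWGD over CH-DISJOINT partitions and adapted the heuristic of Teitz and Bart [10] to it. This heuristic, TAB, visits the points in a fixed circular order. At its turn, a point makes its best improving interchange among those that keep the partition CH-DISJOINT, if there is one. A *pass* gives each point one turn, and the search stops after a full circuit without a move.

For fixed $p$, a pass takes $O(n^2)$ time. The estimate of $\Theta(n^2)$ total time for interchange search in [2] is based on empirical evidence that the number of passes is constant. One might hope to turn this into a theorem, perhaps with a larger polynomial, a better order or a better rule for choosing moves. We show that no such guarantee holds for arbitrary starting partitions.

1. For $p\ge 9$ and $n/p$ above a constant, there are a planar set and a CH-DISJOINT start from which TAB needs $(n/p)^{\Omega(p)}$ passes in every order. Every other rule that makes improving interchanges follows the same path. For a suitable $p=\Theta(n)$ the bound is $2^{\Omega(n)}$.
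2. This is tight up to the constant in the exponent, because in this range a planar set has only $(n/p)^{O(p)}$ CH-DISJOINT partitions into $p$ groups.
3. Two dimensions are necessary for such an example. On the line, a simple rule ends the restricted search within $2np$ moves.

Section 2 reviews earlier work and treats the line. Section 3 proves the lower bound, and Section 4 the upper bound. Section 5 discusses what remains open.

**Notation:** We write $|ab|$ for the Euclidean distance $d(a,b)$. The criterion in [2] allows weights on the points; all of ours have weight 1.

## 2 The length of a descent

Long descents were first studied on weighted graphs. Schäffer and Yannakakis [8] showed that moving one vertex at a time in Max-Cut can take exponentially many steps under every rule. Monien and Tscheuschner [7] obtained this with maximum degree four. Michel and Scott [6] gave a simpler example in which the improving sequence is unique. Each of its levels starts the level below through one vertex, waits for a signal of completion from another, and does this three times. We borrow this pattern of request and completion.

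Geometric instances are harder to build, since distances cannot be chosen independently. Vattani [11] showed that K-MEANS can take $2^{\Omega(n)}$ iterations in the plane with $\Theta(n)$ groups. We follow him in using components of geometrically growing size, anchored by heavy points. Manthey and van Rhijn [5] obtained $2^{\Omega(n)}$ single-point moves for the K-MEANS criterion on the line, for a specially chosen sequence of moves.

For TWGD itself, the closest result is due to Manthey, Morawietz, van Rhijn and Sommer [4]. They prove that the unrestricted search with $p=2$ is PLS-complete and can be exponentially long under every rule. Their instances have dimension $\Omega(n)$.

We know of no earlier superpolynomial bound for TWGD in a fixed dimension. The low-dimensional constructions above also gain only a constant factor per component, so they give $2^{\Omega(p)}$ steps. The search space is much larger: Alon and Onn [1] showed that, for fixed $p\ge3$, the maximum number of planar CH-DISJOINT partitions is $\Theta(n^{6p-12})$. To approach this, a component with a constant number of groups must run the component below it a number of times that grows as a power of $n/p$. Such a component is the main ingredient of this paper. The obstacle it creates lies in the objective function, since the graph of CH-DISJOINT partitions under arbitrary interchanges is connected in the plane [12].

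On the line, CH-DISJOINT partitions are the contiguous partitions of Fisher [3], and a short descent always exists.

**Proposition 2.1** *From any partition of $n$ distinct points on a line into $p$ nonempty intervals, some sequence of at most $2np$ improving interchanges leads through* CH-DISJOINT *partitions to a local optimum of the restricted search.*

**Proof:** Number the groups from left to right, and let $\mu_k$ be the mean of $X_k\cup X_{k+1}$. Emptying a group is never improving, so only two kinds of move matter. Moving $s=\min X_{k+1}$ to $X_k$ gains $|X_k\cup X_{k+1}|(\mu_k-s)$. Moving $s=\max X_k$ to $X_{k+1}$ gains $|X_k\cup X_{k+1}|(s-\mu_k)$.

Make improving moves of the first kind until none remains. Then $\min X_{k+1}\ge\mu_k$ for all $k$. Now make improving moves of the second kind until none remains. Such a move leaves $\mu_k$ unchanged, and the new minimum of $X_{k+1}$ exceeds $\mu_k$. It lowers $\mu_{k-1}$ and $\mu_{k+1}$ and changes no other minimum. Hence no move of the first kind becomes improving. In each phase, each of the $p-1$ boundaries travels in one direction, and so moves at most $n$ times. □

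## 3 Interchange search in the plane can need $(n/p)^{\Omega(p)}$ passes

**Theorem 3.1** *There is a constant $c>0$ such that, for all $p\ge9$ and $n\ge p/c$, there are a set of $n$ points in the plane, no three collinear, and* CH-DISJOINT *partitions $P^0,\dots,P^T$ of it into $p$ nonempty groups with these properties.*

*(a) For $i<T$, the partition $P^i$ has exactly one improving interchange, even if hulls are allowed to overlap, and it leads to $P^{i+1}$. The partition $P^T$ has none.*

*(b) One of the points moves at least $(cn/p)^{(p-8)/10}$ times.*

*The coordinates are integers of $O(p\log n)$ bits.*

A point moves at most once in a pass. So TAB, started at $P^0$, makes at least $(cn/p)^{(p-8)/10}$ passes in every circular order.

The proof is by component design. Each group has a *core* of many coincident points, which never move. The other points lie near *sites* on the edges of the Voronoi diagram of the cores. A site acts as a counter, recording how many of its points have crossed the edge. We first describe the counters and their run, then place the cores, and finally place the moving points.

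Let $K$ be a sufficiently large integer constant. Let $q\ge K$ and $L\ge1$ be integers, and put

$$\Lambda=Kq,\qquad N=\Lambda^2 .$$

Throughout the construction, the constants in $O(\cdot)$ and $\Omega(\cdot)$ are independent of $K$, $q$ and $L$.

### 3.1 The components

There are levels $0,\dots,L$, each with its own coordinate frame. The point with coordinates $(y_1,y_2)$ in *frame $j$* is the complex number $(-\mathrm{i}\Lambda)^j(y_1+\mathrm{i}y_2)$. Thus the frames share their origin, and frame $j$ has unit $\Lambda^j$. The point $(y_1,y_2)$ of frame $j+1$ is the point $\Lambda(y_2,-y_1)$ of frame $j$.

A site $\sigma$ has a position, a *capacity* $q_\sigma$, and two groups, its *tail* and its *head*. Level $j\ge1$ has five groups $A_j,B_j,C_j,D_j,E_j$ and the seven sites below. The arrows go from tail to head when $j$ is even, and are all reversed when $j$ is odd.

| site | position in frame $j$ | capacity | groups |
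|---|---|---|---|
| $u_j$ | $(1,12)$ | $q$ | $C_{j-1}\to A_j$ |
| $x_j$ | $(9,-12)$ | $2q$ | $A_j\to E_{j-1}$ |
| $t_j$ | $(-9,-12)$ | $2q$ | $E_{j-1}\to B_j$ |
| $v_j$ | $(-1,12)$ | $q$ | $B_j\to C_{j-1}$ |
| $r_j$ | $(9,33)$ | $1$ | $C_j\to A_j$ |
| $z_j$ | $(-11,3)$ | $1$ | $B_j\to D_j$ |
| $g_j$ | $(-\gamma,0)$ | $1$ | $D_j\to E_j$ |

The sites $u,x,t,v$ form the *ring*. The sites $r$ and $g$ are the *ports*: $r$ receives a request and $g$ reports completion. All sites other than ports are *inner* sites.

In the unit of the level, $|uv|=2$, $|xt|=18$, $|rx|=45$, and

$$a=|ux|=|vt|=\sqrt{640},\quad \alpha=|ru|=\sqrt{505},\quad \beta=|zt|=\sqrt{229},\quad \delta=|zv|=\sqrt{181}.$$

The origin is at distance $\rho=\sqrt{145}$ from $u$ and $v$, and at distance 15 from $x$ and $t$. Put $Z=q(2\beta-\delta)$ and $H_j=Z-2$, so that $2q\le H_j\le17q$. We define $\gamma>11$ by $|zg|=H_j$. Then $\gamma=\Theta(q)$.

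Level 0 has three groups $A_0,C_0,E_0$ and two ports of capacity 1. These are $r_0=(q,0)$, directed $C_0\to A_0$, and $g_0=(-q,0)$, directed $A_0\to E_0$. We put $H_0=2q$.

No two sites have the same pair of groups, and each group has at most three sites.

A *state* gives each site a *count* $n_\sigma\in\{0,\dots,q_\sigma\}$. The *field* at $\sigma$ is

$$F_\sigma=\sum_\tau \pm|\sigma\tau|\,n_\tau ,\tag{1}$$

where $\tau$ ranges over the other sites that share a group with $\sigma$. The sign is $+$ if the shared group is the head of one site and the tail of the other, and $-$ otherwise.

Each site also has *thresholds* $\theta_{\sigma,1}<\dots<\theta_{\sigma,q_\sigma}$. Its *target* in a state is the number of its thresholds below $F_\sigma$. Put $\eta_1=2+2a$ and $\eta_2=a+36$. In the unit of level $j$, the ring thresholds are, for $0\le k<q$,

$$\begin{aligned}
\theta_{u,k+1}&=2.4+k\eta_1, &\theta_{x,2k+1}&=44+k\eta_2, &\theta_{x,2k+2}&=75+k\eta_2,\\
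\theta_{v,k+1}&=13+k\eta_1, &\theta_{t,2k+1}&=20+k\eta_2, &\theta_{t,2k+2}&=60+k\eta_2 .
\end{aligned}$$

For $j<L$, the sites $x_{j+1}$ and $t_{j+1}$ are at $\Lambda(-12,\mp9)$ in frame $j$. They are therefore at exactly the same distance $\kappa_j\ge9\Lambda$ from $g_j$, in that frame. Put $\kappa_L=0$. The remaining thresholds, again in the unit of level $j$, are

$$\theta_z=Z-1,\qquad \theta_g=\kappa_j+H_j/2,\qquad \theta_r=\begin{cases}\rho\Lambda/2 & j<L,\\ -\Lambda & j=L.\end{cases}$$

### 3.2 The run

In a sequence of moves, $\sigma$ means that the count of $\sigma$ rises by one, and $\bar\sigma$ that it falls by one. Define $\mathrm{Up}_0=r_0g_0$ and $\mathrm{Down}_0=\bar r_0\bar g_0$. For $j\ge1$, omitting the subscript $j$ on sites, define

$$\begin{aligned}
\mathrm{Up}_j&=r\,\big(x\;u\;\mathrm{Up}_{j-1}\;x\;t\;v\;\mathrm{Down}_{j-1}\;t\big)^q\,z\,g,\\
\mathrm{Down}_j&=\bar r\,\big(\bar x\;\bar t\;\bar x\;\bar u\;\bar v\;\bar t\,\big)^q\,\bar z\,\bar g .
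\end{aligned}$$

Call level $j$ *low* if all counts at levels at most $j$ are zero. Call it *high* if its own counts are at capacity and those below it are zero. By induction, $\mathrm{Up}_j$ takes level $j$ from low to high, and $\mathrm{Down}_j$ takes it back.

The *run* is $\mathrm{Up}_L$, started with all counts zero. It contains $q^L$ copies of $\mathrm{Up}_0$.

**Lemma 3.2** *In each state of the run, the targets equal the counts of the next state. In the last state they equal the current counts. At level $j$, every field differs from every threshold of its site by at least $\Lambda^j/4$ at an inner site, and by at least $q\Lambda^j$ at a port.*

**Proof:** In formulas for fields we use the name of a site for its count. Fields are measured in the unit of their level.

*The ring.* Fix $j\ge1$, and write $r',g'$ for $r_{j-1},g_{j-1}$. In frame $j$ these ports lie within $O(1/K)$ of the origin, and their counts are at most 1. So, up to errors of $O(1/K)$, Equation (1) gives

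$$\begin{aligned}
F_u&=2v+ax+\rho r'-\alpha r, & F_x&=au+18t+15g'+45r,\\
F_v&=2u+at-\rho r'-\delta z, & F_t&=18x+av-15g'+\beta z .
\end{aligned}$$

Adding $(1,2,2,1)$ to $(u,x,t,v)$ adds $\eta_1$ to $F_u,F_v$ and $\eta_2$ to $F_x,F_t$. These are also the periods of the thresholds.

Within one repetition of either bracket, we may write $(u,x,t,v)$ as $k(1,2,2,1)$ plus an offset, with $0\le k<q$. The table lists the offsets in order, together with the fields less $k\eta_1$ or $k\eta_2$. Rows 1–10 belong to $\mathrm{Up}_j$, where $r=1$ and $z=0$. Rows 11–16 belong to $\mathrm{Down}_j$, where $r=0$ and $z=1$.

| row | offset | $r',g'$ | $F_u$ | $F_x$ | $F_t$ | $F_v$ | next |
|---|---|---|---|---|---|---|---|
| 1 | 0,0,0,0 | 0,0 | −22.47 | 45 | 0 | 0 | $x$ |
| 2 | 0,1,0,0 | 0,0 | 2.83 | 45 | 18 | 0 | $u$ |
| 3 | 1,1,0,0 | 0,0 | 2.83 | 70.30 | 18 | 2 | $r'$ |
| 4 | 1,1,0,0 | 1,0 | 14.87 | 70.30 | 18 | −10.04 | rest of $\mathrm{Up}_{j-1}$ |
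| 5 | 1,1,0,0 | 1,1 | 14.87 | 85.30 | 3 | −10.04 | $x$ |
| 6 | 1,2,0,0 | 1,1 | 40.17 | 85.30 | 21 | −10.04 | $t$ |
| 7 | 1,2,1,0 | 1,1 | 40.17 | 103.30 | 21 | 15.26 | $v$ |
| 8 | 1,2,1,1 | 1,1 | 42.17 | 103.30 | 46.30 | 15.26 | $\bar r'$ |
| 9 | 1,2,1,1 | 0,1 | 30.12 | 103.30 | 46.30 | 27.30 | rest of $\mathrm{Down}_{j-1}$ |
| 10 | 1,2,1,1 | 0,0 | 30.12 | 88.30 | 61.30 | 27.30 | $t$ |
| 11 | 1,2,2,1 | 0,0 | 52.60 | 61.30 | 76.43 | 39.14 | $\bar x$ |
| 12 | 1,1,2,1 | 0,0 | 27.30 | 61.30 | 58.43 | 39.14 | $\bar t$ |
| 13 | 1,1,1,1 | 0,0 | 27.30 | 43.30 | 58.43 | 13.84 | $\bar x$ |
| 14 | 1,0,1,1 | 0,0 | 2 | 43.30 | 40.43 | 13.84 | $\bar u$ |
| 15 | 0,0,1,1 | 0,0 | 2 | 18 | 40.43 | 11.84 | $\bar v$ |
| 16 | 0,0,1,0 | 0,0 | 0 | 18 | 15.13 | 11.84 | $\bar t$ |

After the same subtraction, the nearby thresholds are

$$\begin{aligned}
u&:\ -50.20,\ 2.4,\ 55.00; & x&:\ 13.70,\ 44,\ 75,\ 105.30;\\
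v&:\ -39.60,\ 13,\ 65.60; & t&:\ -1.30,\ 20,\ 60,\ 81.30 .
\end{aligned}$$

The first entry of each list is absent when $k=0$, and the last when $k=q-1$. A field in the first, second or third gap gives target offset 0, 1 or 2. In every row, the targets call for exactly the listed ring move, or for no ring move in rows 3, 4, 8 and 9. The smallest margin is 0.4, which stays above $1/4$ after the errors.

In all other states of the run we have $r'=g'=0$, and one of two cases holds.

- The ring counts are zero and $r=0$. Then $F_u=F_x=0$, $F_t\le\beta$ and $F_v\le0$. Each is more than 1 below the first threshold.
- The ring counts are at capacity and $r=1$. With $k=q-1$, the reduced fields $F_u,F_x,F_t,F_v$ are at least $30,106,61,39$. Each is at least 1 above the last threshold.

In both cases the targets equal the counts, and the next move is not in this ring.

*The site $z$.* Here $F_z=\beta t-\delta v+H_jg$ exactly. The pair $(t,v)$ is always of the form $(2k,k)$, $(2k+1,k)$ or $(2k+1,k+1)$. Thus $\beta t-\delta v$ equals 0 at $(0,0)$ and $Z$ at $(2q,q)$. Otherwise it lies between $\beta-\delta$ and $Z-(\beta-\delta)$, where $\beta-\delta>1.6$.

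Recall that $\theta_z=Z-1$ and $H_j=Z-2$. While $g=0$, the target is 1 exactly when $(t,v)=(2q,q)$. While $g=1$, the target is 0 exactly when $(t,v)=(0,0)$. These pairs are reached by the last ring moves of $\mathrm{Up}_j$ and $\mathrm{Down}_j$ respectively, and $z$ moves next. The margin exceeds 0.6.

*The request ports.* For $1\le j\le L$, in the unit of level $j-1$,

$$F_{r_{j-1}}=\rho\Lambda\,(u_j-v_j)+O(q).$$

For $j\ge2$ this holds because $r_{j-1}$ is within $O(1)$ of the origin. For $j=1$ it holds because $r_0$ is at the same distance $\rho\Lambda+O(q)$ from $u_1$ and $v_1$, whose counts differ by at most 1.

As $\Lambda=Kq$, the target is 1 exactly when $u_j-v_j\ge1$, with margin at least $q$. This happens in rows 3–7, while the count is 1 in rows 4–8. So target and count differ exactly in rows 3 and 8, as required. At the top level $F_{r_L}\ge-\alpha q$, so $r_L$ always has target 1, with margin at least $q$. It makes the first move of the run.

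*The completion ports.* For $j=0$, let the count $z_0$ stand for $r_0$. For $j<L$ we have exactly

$$F_{g_j}-\theta_{g_j}=H_j\left(z_j-\tfrac12\right)+\kappa_j\,(x_{j+1}-t_{j+1}-1).$$

For $j=L$ the last term is absent. That term is positive only when level $j+1$ is in row 6; then level $j$ is high and $z_j=1$. It is negative only in row 1, in rows 11–16, and in the states outside the table; then level $j$ is low and $z_j=0$.

The two terms thus never have opposite signs. The target of $g_j$ is always the count of $z_j$, with margin at least $H_j/2\ge q$. These two counts differ exactly when $g_j$ moves next. □

### 3.3 The cores

The *rank* of a group is its level. The rank of a site is the smaller of the ranks of its two groups. So the ring sites of level $j$ have rank $j-1$, and the other sites of level $j$ have rank $j$.

**Lemma 3.3** *Each group $G$ can be given a point $c_G$ so that the following hold.*

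*(a) A site $\sigma$ with groups $G,G'$ is at the same distance $R_\sigma$ from $c_G$ and $c_{G'}$, and $R_\sigma=O(|c_Gc_{G'}|)$.*

*(b) If $\sigma$ has rank $h$ and $Y$ is any other group, of rank $k$, then $|\sigma c_Y|-R_\sigma=\Omega(\Lambda^{\max(h,k)})$.*

*(c) The points of distinct groups of ranks $h,k$ are at distance $\Omega(\Lambda^{\max(h,k)})$. The point of a group of rank $k$ is within $O(q\Lambda^k)$ of the origin.*

**Proof:** We call $c_G$ the core of $G$. The cores of $A_0,C_0,E_0$ are $(0,0)$, $(2q,0)$ and $(-2q,0)$. For $j\ge1$ we place the cores within $O(1/K)$ of these nominal positions in frame $j$:

$$A=(9,3),\quad B=(-9,3),\quad C=(39,33),\quad D=(-13,3),\quad E=(13-2\gamma,-3).$$

Suppose the lower cores have been placed. In frame $j$ they lie within $40q/\Lambda=40/K$ of the origin. This needs only that each is within distance 1 of its nominal position in its own frame, so errors do not accumulate.

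The circles through the origin centred at $u_j$ and at $x_j$ cross transversally at $(9,3)$. Hence the circle about $u_j$ through $c_{C_{j-1}}$ meets the circle about $x_j$ through $c_{E_{j-1}}$ within $O(1/K)$ of $(9,3)$. Take that point as $c_{A_j}$, and define $c_{B_j}$ likewise from $v_j$ and $t_j$.

Obtain $c_{C_j}$ by turning $c_{A_j}$ anticlockwise through a right angle about $r_j$. Obtain $c_{D_j}$ by reflecting $c_{B_j}$ through $z_j$, and $c_{E_j}$ by reflecting $c_{D_j}$ through $g_j$. Parts (a) and (c) follow from these definitions and the nominal positions.

For (b), let $\sigma$ be a site of level $j$. Both its distance from the origin and $R_\sigma$ are $O(q\Lambda^j)=O(\Lambda^{j+1}/K)$. A core of rank $k>j$ is at least $9\Lambda^k$ from the origin, so (b) holds for such cores. The remaining comparisons at level 0 are immediate.

For $j\ge1$, the squared nominal distances in frame $j$ are as follows. Bold entries belong to the two groups of the site.

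| | origin | $A$ | $B$ | $C$ | $D$ |
|---|---|---|---|---|---|
| $u$ | **145** | **145** | 181 | 1885 | 277 |
| $v$ | **145** | 181 | **145** | 2041 | 225 |
| $x$ | **225** | **225** | 549 | 2925 | 709 |
| $t$ | **225** | 549 | **225** | 4329 | 241 |
| $r$ | 1170 | **900** | 1224 | **900** | 1384 |
| $z$ | 130 | 400 | **4** | 3400 | **4** |

The core of $E_j$ is at distance $\Omega(q)$ from these six sites. The distance from $g_j$ to a core $(y_1,y_2)$ with bounded coordinates is $\gamma+y_1+O(1/q)$. Among those cores, that of $D_j$ is therefore the nearest to $g_j$, by more than 3.

It remains to compare a ring site with the cores of lower levels. Take the ring of level $j+1$, where $j\ge0$, and work in frame $j$. The sites $u_{j+1},v_{j+1}$ are at $\Lambda w$ with $w=(12,\mp1)$. The sites $x_{j+1},t_{j+1}$ are at $\Lambda w$ with $w=(-12,\mp9)$. The distance from $\Lambda w$ to a core $y$ of rank at most $j$ is

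$$\Lambda\|w\|-\frac{\langle y,w\rangle}{\|w\|}+O\!\left(\frac{\|y\|^2}{\Lambda}\right).$$

The error is $O(1/\Lambda)$ for bounded $y$, and $O(q/K)$ in any case.

Let $j\ge1$. For $w=(12,\mp1)$, the product $\langle y,w\rangle$ exceeds 430 for $C_j$. It is below 112 for the other bounded cores and is $-\Omega(q)$ for $E_j$. For $w=(-12,\mp9)$, it is $\Omega(q)$ for $E_j$ and $O(1)$ for the others. For $j=0$ the three products are $24q$, $0$ and $-24q$, with $C_0$ largest in the first case and $E_0$ in the second. So the intended core is always the nearest by $\Omega(1)$ in frame $j$, as (b) requires. □

### 3.4 The data points

Put $N$ data points at each core. For a site $\sigma$ with tail $G$ and head $G'$, let

$$b_\sigma=\sum_{\tau\text{ with tail }G}q_\tau|\sigma\tau|-\sum_{\tau\text{ with tail }G'}q_\tau|\sigma\tau| .$$

Let $\ell=|c_Gc_{G'}|$, and let $e$ be the unit vector from $c_G$ towards $c_{G'}$. For $1\le i\le q_\sigma$, put a data point $s_{\sigma,i}=\sigma+\xi_ie$, with $|\xi_i|<\ell/2$, such that

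$$N\big(|s_{\sigma,i}\,c_G|-|s_{\sigma,i}\,c_{G'}|\big)=-b_\sigma-\theta_{\sigma,i}.\tag{2}$$

To see that this is possible, let $s=\sigma+\xi e$. Since $\sigma$ lies on the bisector of the two cores,

$$|s\,c_G|-|s\,c_{G'}|=\frac{2\xi\ell}{|s\,c_G|+|s\,c_{G'}|}.$$

For $|\xi|\le\ell/2$, the left side is strictly increasing in $\xi$. By Lemma 3.3(a), its absolute value is $\Omega(|\xi|)$.

At level $j$ we have $\ell=\Omega(\Lambda^j)$. The right side of (2) is $O(q\Lambda^j)$ at an inner site and $O(q\Lambda^{j+1})$ at a port. So the solutions exist, they satisfy $\xi_1>\xi_2>\cdots$, and

$$|\xi_i|=O(\Lambda^{j-1}/K)\ \text{ at inner sites},\qquad |\xi_i|=O(\Lambda^{j}/K)\ \text{ at ports}.\tag{3}$$

In particular, $|\xi_i|=O(\Lambda^h/K)$ at every site of rank $h$.

A state now defines a partition. Each group contains its core points. The point $s_{\sigma,i}$ belongs to the head of $\sigma$ if $i\le n_\sigma$, and to the tail otherwise.

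**Lemma 3.4** *The partitions defined by the states of the run are* CH-DISJOINT. *Each has exactly one improving interchange, which leads to the next, except that the last has none. Every interchange from these partitions has a gain of absolute value $\Omega(1)$.*

**Proof:** *Moves between the two groups of a site.* Let $s=s_{\sigma,i}$, where $\sigma$ has level $j$, tail $G$ and head $G'$. Put

$$\Delta=\sum_{y\in G}|sy|-\sum_{y\in G'}|sy| .$$

Moving $s$ from $G$ to $G'$ gains $\Delta$, and moving it the other way gains $-\Delta$.

By (2), the cores contribute $-b_\sigma-\theta_{\sigma,i}$ to $\Delta$. In the other terms, replace every point, including $s$, by its site. A site $\tau$ has $n_\tau$ points in its head and $q_\tau-n_\tau$ in its tail, so these terms then sum to $b_\sigma+F_\sigma$. Hence $\Delta=F_\sigma-\theta_{\sigma,i}$, up to the error of the replacement.

We bound this error by (3). If $\sigma$ is inner, the terms involve $O(q)$ points of inner sites of level $j$ and at most two ports of level at most $j$. The error is $O(\Lambda^j/K)$. If $\sigma$ is a port, they involve $O(q)$ points, each displaced by $O(\Lambda^j/K)$. The error is $O(q\Lambda^j/K)$.

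For large $K$, both errors are less than half the margins in Lemma 3.2. So $s_{\sigma,i}$ strictly prefers the head when $i$ is at most the target of $\sigma$, and strictly prefers the tail otherwise. By Lemma 3.2, the only improving move of this kind is the next move of the run.

*Other moves.* Let $s$ be a point of a site of rank $h$, or a core point of a group of rank $h$. Let $G$ be its present group. Let $Y\ne G$ be a group of rank $k$ which, in the first case, is not a group of the site. By Lemma 3.3 and (3),

$$|s\,c_Y|-|s\,c_G|=\Omega(\Lambda^{\max(h,k)}).\tag{4}$$

The group $G$ has $O(q)$ points outside its core, all within $O(\Lambda^{h+1})$ of $s$. So moving $s$ to $Y$ increases TWGD by at least

$$N\cdot\Omega(\Lambda^h)-O(q\Lambda^{h+1})=\Lambda^{h+2}\big(\Omega(1)-O(1/K)\big)=\Omega(\Lambda^{h+2}).$$

*Disjoint hulls.* Take two groups $G,Y$, and let $k$ be the smaller of their ranks. Set aside the points of the site joining them, if there is one. The left side of (4) is a 2-Lipschitz function of $s$. So every other point of $G$ or $Y$ lies on its own side of the bisector of $c_G$ and $c_Y$, at distance $\Omega(\Lambda^k)$ from it.

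A joining site has rank $k$. Its points lie within $O(\Lambda^k/K)$ of the bisector, on a line perpendicular to it. Since $\xi_1>\xi_2>\cdots$, those in the head lie further towards the head than those in the tail. Some line parallel to the bisector therefore strictly separates $G$ from $Y$. □

**Proof of Theorem 3.1:** Take

$$c=\frac1{2K^4},\qquad L=\left\lfloor\frac{p-4}5\right\rfloor,\qquad q=\left\lfloor\frac1K\sqrt{\frac n{2p}}\right\rfloor .$$

Then $L\ge1$, $q\ge K$, $q\ge\sqrt{cn/p}$ and $N\le n/(2p)$. The construction has $5L+3$ groups, and its number of points is

$$(5L+3)N+L(6q+3)+2\le(5L+3)\,n/p .$$

Divide the remaining points into $p-5L-3$ nonempty piles of coincident points; there are between one and five piles. Place them at $(\Lambda^{L+4},0),(2\Lambda^{L+4},0),\dots$ in frame 0, and make each a group. The total distance from any point to its own group is $O(\Lambda^{L+3})$, and is zero in a pile. So every move into or out of a pile increases TWGD, and Lemma 3.4 still holds.

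This proves (a). The point of the site $r_0$ moves at least $q^L\ge(cn/p)^{(p-8)/10}$ times, which proves (b).

It remains to remove coincidences. Consecutive thresholds differ by more than 1, so by (2) the points of a site are at least $1/(2N)$ apart. Thus, throughout the run, any two groups are separated by a strip of width $\Omega(1/n)$. All gains have absolute value $\Omega(1)$. For a large integer constant $M$, moving each point by at most $1/(Mn)$ therefore preserves both disjointness and the signs of all gains.

Move the points one at a time to the grid of spacing $1/(Mn^4)$. Each has an $n^3\times n^3$ block of positions available. Fewer than $n^2$ lines pass through two earlier points, and each covers at most $n^3$ of these positions. So the points can be made distinct, with no three collinear. After scaling, their coordinates are integers of $O(L\log\Lambda+\log n)=O(p\log n)$ bits. □

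## 4 A matching bound on the number of CH-DISJOINT partitions

A descent never repeats a partition, so counting partitions bounds its length. For fixed $p$, the bound of Alon and Onn [1] already matches Theorem 3.1 up to the constant in the exponent. We need a form that is uniform in $p$.

We use the theorem of Sharir and Welzl [9] that $i$ points in general position in the plane have $O(12.24^i)$ partitions with pairwise disjoint hulls. General position can be dropped, since a small perturbation keeps disjoint hulls disjoint. We combine this with the familiar idea of describing a planar partition by $O(p)$ separating lines.

**Theorem 4.1** *For $1\le p\le n$, a set of $n$ points in the plane has $O\big((14n/p)^{14p}\big)$* CH-DISJOINT *partitions into at most $p$ groups.*

**Proof:** Choose the axes so that the points have distinct abscissae, and fix a partition. The *spine* of a group is the segment from its leftmost point to its rightmost point. Mark these endpoints.

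The spines are pairwise disjoint. Call two groups *neighbours* if some vertical line meets their spines consecutively. As a vertical line sweeps the plane, the start of a spine creates at most two such pairs, and its end at most one. So there are at most $3p$ pairs of neighbours.

For neighbours $G,G'$, the shortest vector of the polygon $\mathrm{conv}\,G'-\mathrm{conv}\,G$ lies on its boundary. It is therefore a convex combination of at most two differences of data points. Mark these data points, of which there are at most four. The hulls of the marked parts of $G$ and $G'$ are then at the same distance as the full hulls. Hence the perpendicular bisector of any closest pair of the marked hulls strictly separates $G$ from $G'$.

At most $14p$ points are marked. We claim that they, together with their partition, determine the whole partition. They determine the spines and a separating line for each pair of neighbours. The vertical segment from a data point $s$ to the spine of its group lies in the hull of that group, and so meets no other spine. Thus the spine of this group contains $s$, or is the first above $s$, or is the first below $s$. If this leaves two candidates, they are neighbours, and their separating line decides between them.

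The partition of the marked points is itself CH-DISJOINT. So the number of partitions is at most a constant times

$$13^{14p}\sum_{i\le14p}\binom ni\ \le\ \left(\frac{13n}p\right)^{14p}\left(1+\frac pn\right)^n\ \le\ \left(\frac{14n}p\right)^{14p},$$

where the last step uses $13e^{1/14}<14$. □

**Corollary 4.2** *There is a constant $C$ such that the following holds for $p\ge9$ and $n\ge Cp$. Over planar sets of $n$ points and* CH-DISJOINT *starting partitions into $p$ groups, the worst-case number of passes of the restricted* TAB *is $(n/p)^{\Theta(p)}$, however the circular order is chosen. The same bound holds for the number of moves of any rule that makes improving interchanges through* CH-DISJOINT *partitions until none remains.*

**Proof:** Take $C=1/c^2$. Then $cn/p\ge(n/p)^{1/2}$ and $(p-8)/10\ge p/90$, so Theorem 3.1 gives the lower bounds. Theorem 4.1 bounds the number of moves, and every pass but the last contains a move. □

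## 5 Final Remarks

For fixed $p$, the convexity restriction makes planar interchange search polynomial. However, the degree of the polynomial must grow linearly with $p$. No order of the data, data structure or choice among improving interchanges gives a running time of $f(p)\,n^{O(1)}$ from every start.

The result has two limits. First, the starting partition is part of the construction. The method of [2] accepts a supplied partition, but we prove nothing about a random start or about the particular initialisations suggested there. Second, the instances have a large spread, and most of their gains are tiny compared with the total cost. They do not contradict good behaviour on typical data, and they do not apply to a search that stops when the relative gain is small.

Three questions remain.

1. For fixed $p$, the worst-case exponent of $n$ in the plane lies between $(p-8)/10$ and $6p-12$. What is the right coefficient of $p$?
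2. In three dimensions there can be $n^{\Theta(p^2)}$ CH-DISJOINT partitions for fixed $p$ [1]. Can a descent visit that many?
3. On the line, Proposition 2.1 uses its own rule. Is TAB polynomial there for every circular order?

## References

[1] N. Alon and S. Onn. Separable partitions. *Discrete Applied Mathematics*, 91:39–51, 1999.

[2] V. Estivill-Castro. Convex group clustering of large geo-referenced data sets. In *11th Canadian Conf. on Computational Geometry (CCCG)*, 1999. Full version.

[3] W.D. Fisher. On grouping for maximum homogeneity. *J. American Statistical Association*, 53:789–798, 1958.

[4] B. Manthey, N. Morawietz, J. van Rhijn, and F. Sommer. Complexity of local search for Euclidean clustering problems. arXiv:2312.14916.

[5] B. Manthey and J. van Rhijn. Worst-case and smoothed analysis of the Hartigan–Wong method for k-means clustering. arXiv:2309.10368.

[6] L. Michel and A. Scott. Superpolynomial smoothed complexity of 3-FLIP in Local Max-Cut. arXiv:2310.19594.

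[7] B. Monien and T. Tscheuschner. On the power of nodes of degree four in the local max-cut problem. In *7th Int. Conf. on Algorithms and Complexity (CIAC)*, 2010.

[8] A.A. Schäffer and M. Yannakakis. Simple local search problems that are hard to solve. *SIAM J. on Computing*, 20(1):56–87, 1991.

[9] M. Sharir and E. Welzl. On the number of crossing-free matchings, cycles, and partitions. *SIAM J. on Computing*, 36(3):695–720, 2006.

[10] M.B. Teitz and P. Bart. Heuristic methods for estimating the generalized vertex median of a weighted graph. *Operations Research*, 16:955–961, 1968.

[11] A. Vattani. k-means requires exponentially many iterations even in the plane. *Discrete & Computational Geometry*, 45(4):596–616, 2011.

[12] On k-crossing-free partition graphs. Preprint, arXiv:2612.34065, 2026.
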